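\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}

\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\def\LH{{\rm L}(H)}
\def\LX{{\rm L}(X)}
\def\re{\mathop{\rm Re}\nolimits}
\def\capa{\mathop{\rm cap}\nolimits}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Thin sets and the stability of operator-valued delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper shows how far the finite-dimensional theory of stability for large delays
extends to the equation $\dot x(t)=Bx(t)+Ax(t-h)$, where $A$ and $B$ are bounded operators that
need not commute. It is proved that there is such a system, with $B$ having spectrum in the open
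right half-plane, that is stable for every $h$ in a given Borel set $E$ if and only if $E$ is thin
at infinity, in the sense that a Wiener series of logarithmic capacities converges. In particular,
a single delayed feedback can stabilise an exponentially unstable system on a Hilbert space for all
rational delays. On the other hand, stability on a set that is not thin excludes characteristic
values from the open right half-plane for every delay. The same series governs matrix systems when
their dimension is unrestricted.
\end{abstract}

\noindent {\bf 2020 Subject Classification:} 31A15, 34K20, 34K30, 47A10, 47A56, 93B36

\section{Introduction}

The way in which the stability of a retarded system depends on its delay is well understood in
finite dimensions. For scalar equations the method of Walton and Marshall \cite{WM,P} follows the
characteristic roots as they cross the imaginary axis, and so produces the intervals of stability.
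Alajyan and Partington \cite{AP} extended it to transfer functions
\begin{equation}\label{eq:AP}
(P(s)I+Q(s)e^{-sh}A)^{-1},\qquad \deg P>\deg Q,
\end{equation}
with $P,Q$ polynomials and $A$ a bounded operator. They did this by reducing $H^\infty$ stability
to a family of scalar problems indexed by the spectrum of $A$.

We ask how much of this picture survives when a second operator is allowed. Thus we consider
\begin{equation}\label{eq:sys}
\dot x(t)=Bx(t)+Ax(t-h)+u(t),\qquad G_h(s)=(sI-B-e^{-sh}A)^{-1},
\end{equation}
where $A$ and $B$ are bounded operators on a Banach space; the systems \eqref{eq:AP} take this form
when written as first-order equations. Our subject is the {\em stability set} $S(A,B)$, consisting
of those $h\ge0$ for which $G_h$ exists and is bounded on the right half-plane $\CC_+$.

For matrices, a long delay cannot cure an instability: if $B$ has an eigenvalue in $\CC_+$, then
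$S(A,B)$ is bounded. The same is true of \eqref{eq:AP} when $P$ has a zero in $\CC_+$. The spectrum
of a matrix system with large delay is described in \cite{LWY}. Yanchuk, Wolfrum, Pereira and Turaev
\cite[Cor.~4]{YWPT} proved that, for matrices, stability for all large delays is equivalent to
stability for all delays, a property that can be tested using the spectral radius of
$(i\omega I-B)^{-1}A$ (see also \cite{CL}). Middleton and Miller \cite{MM} bounded the initial
interval of stabilising delays for an unstable scalar plant, independently of the linear
time-invariant controller used. In infinite dimensions there are results for diagonal systems
\cite{KPZ} and sufficient conditions for stability at a given delay \cite{Gil}.\\

We shall see that for operators the boundedness of a set of delays has to be replaced by a condition
from potential theory. For a Borel set $E\subseteq[0,\infty)$ let
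\begin{equation}\label{eq:W}
\gamma_n(E)=\frac1{\log\bigl(1/\capa(E\cap[n,n+1])\bigr)},\qquad
W(E)=\sum_{n=1}^\infty n\,\gamma_n(E),
\end{equation}
where $\capa$ denotes logarithmic capacity, and $\gamma_n(E)=0$ when the capacity is zero. We call
$E$ {\em thin} if $W(E)<\infty$. This is equivalent to the convergence of the series in Wiener's
test \cite[Sec.~5.4]{R} for the set $\{e^{-h}:h\in E\}$ at the origin.

There are two main results. First, if $S(A,B)$ is not thin, then the spectrum of $B$ lies in the
open left half-plane and the spectral radius of $(i\omega I-B)^{-1}A$ is at most $1$ for all real
$\omega$ (Theorem~\ref{thm:nec}). Second, this is best possible: every thin set is contained in the
stability set of a Hilbert-space system for which $B$ has spectrum in $\CC_+$
(Theorem~\ref{thm:suff}). We deduce that the stability sets of systems with
$\sigma(B)\cap\CC_+\ne\emptyset$ are precisely the relatively open thin subsets of $[0,\infty)$
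(Theorem~\ref{thm:exact}), and we obtain a counterpart for matrices of unrestricted size
(Theorem~\ref{thm:mat}). An open thin set can be dense, and then the delays at which stability
changes form a set of infinite Lebesgue measure. So no enumeration of crossings in the manner of
Walton and Marshall can describe $S(A,B)$ in general.

The proofs draw on two older ideas. One is the local maximum principle for spectra, from
S{\l}odkowski's theory of analytic set-valued functions \cite{Sl}. The other is Kakutani's use of
weighted shifts to produce a discontinuous spectral radius (see \cite{H}). We are not aware of an
earlier connection between Wiener's test and stabilising delays.\\

Throughout, $X$ is a non-zero complex Banach space, $\LX$ is the algebra of bounded operators on it,
and $\sigma$ and $\rho$ denote the spectrum and spectral radius. The open left half-plane is $\CC_-$
and the unit circle is $\TT$. We put
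\[
\Sigma=\{(s,z)\in\CC^2: s\in\sigma(B+zA)\},\qquad \Sigma_r=\{(s,z)\in\Sigma:|z|\le r\},
\]
and call $s$ a {\em characteristic value} for the delay $h$ if $(s,e^{-sh})\in\Sigma$. Measures are
positive Borel measures, $\|\mu\|$ is the mass of $\mu$, and $\delta_t$ is the unit mass at $t$. The
Lebesgue measure of $F\subseteq\RR$ is written $|F|$.

\section{Stability on a non-thin set of delays}\label{sec:2}

In this section we find what can be deduced about $A$ and $B$ from the size of $S(A,B)$. Note that
$\Sigma_1$ is compact, since it is closed and $|s|\le\|A\|+\|B\|$ on it. The equivalence of the
first two conditions in \cite[Thm.~3.2]{AP} carries over to \eqref{eq:sys} without difficulty.

\begin{prop}\label{prop:basic}
A delay $h\ge0$ lies in $S(A,B)$ if and only if it has no characteristic value in
$\overline{\CC_+}$. The set $S(A,B)$ is relatively open in $[0,\infty)$, and
$S(\eta A,\eta B)=\eta^{-1}S(A,B)$ for $\eta>0$.
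\end{prop}

\begin{proof}
A limit of invertible operators with uniformly bounded inverses is invertible, so the condition is
necessary. If it holds, then $G_h$ is continuous on $\overline{\CC_+}$ and tends to $0$ at infinity,
so it is bounded. The complement of $S(A,B)$ is closed because $\Sigma_1$ is compact. The last
assertion follows on replacing $s$ by $\eta s$.
\end{proof}

The classical obstruction to stability for large delays is the following.

\begin{prop}[see {\cite[proof of Thm.~5]{YWPT}}]\label{prop:classical}
If $\dim X<\infty$ and $B$ has an eigenvalue in $\CC_+$, then $S(A,B)$ is bounded.
\end{prop}

This is Hurwitz's theorem applied to $\det(sI-B-e^{-sh}A)$ as $h\to\infty$. It extends to commuting
operators with $\sigma(B)\cap\CC_+\neq\emptyset$, by applying a character of a maximal commutative
subalgebra containing $A$ and $B$.

In general we have neither a determinant nor a character, and we use potentials instead. Write
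$U^\mu(z)=\int\log(1/|z-t|)\,d\mu(t)$. We need these standard facts \cite{L,R}.
\begin{enumerate}
\item The capacity of a bounded Borel set is the supremum of the capacities of its compact subsets,
and the infimum of those of the open subsets of $\CC$ containing it (Choquet).
\item If $K$ is compact and $\capa K>0$, then its equilibrium measure $\mu$ is a probability measure
on $K$ with $U^\mu\le\log(1/\capa K)$ on $\CC$. Equality holds on $K$ outside a set of capacity
zero, and hence of area zero (Frostman).
\item For bounded Borel $F\subset\RR$ we have $|F|\le4\capa F$, with equality for intervals.
\end{enumerate}
By the last of these, $\gamma_n(E)<1$ and $|E\cap[n,n+1]|\le4\gamma_n(E)$. In particular, thin sets
have finite Lebesgue measure.

\begin{lem}\label{lem:meas}
Let $E\subseteq[0,\infty)$ be a Borel set, let $n\ge1$, and write $E_n=E\cap[n,n+1]$ and
$\gamma_n=\gamma_n(E)$.
\begin{enumerate}[(i)]
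\item There is a measure $\mu_n$ with compact support in $E_n$ such that $\|\mu_n\|=\gamma_n/2$ and
$U^{\mu_n}\le1$ on $\CC$.
\item There is a measure $\nu_n$ on $[n,n+1]$ such that $\|\nu_n\|\le\gamma_n+2^{-n}$ and
$U^{\nu_n}\ge1$ at every point of $E_n$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) If $\gamma_n=0$, take $\mu_n=0$. Otherwise choose a compact set $K\subseteq E_n$ with
$\log(1/\capa K)\le2/\gamma_n$, and multiply its equilibrium measure by $\gamma_n/2$.

(ii) Choose a non-empty bounded open set $O\subset\CC$ containing $E_n$ such that
$L:=\log(1/\capa O)\ge1/(\gamma_n+2^{-n})$. Exhaust $O$ by compact sets of positive capacity, each
in the interior of the next, and let $\nu$ be a weak-$*$ limit point of their equilibrium measures.
The mean of $\log(1/|z-t|)$ as $z$ ranges over a fixed disc is continuous in $t$. Hence $U^\nu$ has
mean $L$ over every closed disc in $O$. A superharmonic function is the limit of its means over
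shrinking discs, so $U^\nu=L$ on $O$. Let $\nu_n$ be the image of $\nu/L$ under the nearest-point
projection onto $[n,n+1]$. This projection does not increase distances, so $U^{\nu_n}\ge1$ on $E_n$.
\end{proof}

Recall that a function on an open subset of $\CC^2$ is {\em pluriharmonic} if it is locally the real
part of an analytic function. The next lemma is a case of the local maximum principle in \cite{Sl};
we include a proof.

\begin{lem}\label{lem:max}
If $r>0$ and $\Psi$ is pluriharmonic on a neighbourhood of $\Sigma_r$, then the maximum of $\Psi$
over $\Sigma_r$ is attained at a point with $|z|=r$.
\end{lem}

\begin{proof}
Suppose not, and write $p=(s,z)$. For small $\epsilon>0$ the maximum of $\Psi(p)+\epsilon|p|^2$ over
$\Sigma_r$ is then attained at some $p_0=(s_0,z_0)$ with $|z_0|<r$. On a small closed ball
$D\subset\{|z|<r\}$ centred at $p_0$ we have
\[
\Psi(p)+\epsilon|p|^2=\Psi(p_0)+\epsilon|p_0|^2+\re q(p)+\epsilon|p-p_0|^2,
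\]
where $q$ is analytic near $D$ and $q(p_0)=0$. Therefore
\begin{equation}\label{eq:q}
\re q<0\quad\hbox{on }(\Sigma\cap D)\setminus\{p_0\}.
\end{equation}
If $q\equiv0$, then the set in \eqref{eq:q} is empty, and we replace $q$ by $s-s_0$. So we may assume
that $q$ is non-constant.

By \eqref{eq:q}, the function $F(p)=(sI-B-zA)^{-1}$ is bounded in norm, by $M$ say, on the compact
set $\partial D\cap\{\re q\ge0\}$. For $t>0$ it is analytic near $D\cap\{q=t\}$, so the maximum
modulus principle on the analytic curve $\{q=t\}$ gives $\|F\|\le M$ on $D\cap\{q=t\}$. Since $q$ is
an open map, these curves contain points arbitrarily close to $p_0$. Thus $s_0I-B-z_0A$ is
invertible, which contradicts $p_0\in\Sigma$.
\end{proof}

We shall apply this to a potential whose singularities lie on the curves $z=e^{-sh}$ with $h\in E$.
With the measures of Lemma~\ref{lem:meas}(i), put $\mu^{(N)}=\mu_1+\dots+\mu_N$ and
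\[
\Phi_N(s,z)=\int\log\frac1{|z-e^{-sh}|}\,d\mu^{(N)}(h),\qquad
\Lambda_N=\int h\,d\mu^{(N)}(h).
\]
Note that $\Lambda_N\ge\frac12\sum_{n=1}^Nn\gamma_n(E)$.

\begin{lem}\label{lem:est}
For $0<r<1$ and $\epsilon>0$ there is a constant $C(r,\epsilon)$, independent of $E$ and $N$, such
that
\[
\Phi_N(s,z)\le\bigl(\min(0,\re s)+\epsilon\bigr)\Lambda_N+C(r,\epsilon)
\qquad(s\in\CC,\ |z|=r).
\]
\end{lem}

\begin{proof}
Let $x=\re s$ and $h\ge1$. If $x\le0$, then $|z-e^{-sh}|\ge(1-r)e^{-xh}$.

If $x>0$, define $t>0$ by $e^{-xt}=r$, and put $\kappa=r^2\log(1/r)$. Then
\[
|z-e^{-sh}|\ge|r-r^{h/t}|\ge\kappa\min(1,|h/t-1|)\ge\frac{\kappa}{2h}\min(1,|h-t|),
\]
where the last step is checked separately for $t\le2h$ and $t>2h$. At most three of the intervals
$[n,n+1]$ lie at distance less than $1$ from $t$. On each of them $|h-t|\le2$, and so
\[
\int\log^+\frac1{|h-t|}\,d\mu_n(h)\le U^{\mu_n}(t)+\|\mu_n\|\log2\le2.
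\]
For the remaining $n$ this integral is zero.

In both cases, with $c=\max(2/\kappa,1/(1-r))$, we obtain
\[
\Phi_N(s,z)\le\min(0,x)\Lambda_N+\int\log(ch)\,d\mu^{(N)}(h)+6.
\]
Finally, $\log(ch)\le\epsilon h$ beyond a point depending only on $r$ and $\epsilon$, and every
$\mu_n$ has mass less than $1$. This gives the result.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm:nec}
Let $A,B\in\LX$ and $S=S(A,B)$.
\begin{enumerate}[(i)]
\item If $\sigma(B)$ contains a point with real part at least $\alpha>0$, then $W(S)\le C_\alpha$,
where $C_\alpha<\infty$ depends only on $\alpha$.
\item If $S$ is not thin, then
\begin{equation}\label{eq:sweep}
\sigma(B)\subset\CC_-\qquad\hbox{and}\qquad
\sup_{\omega\in\RR}\rho\bigl((i\omega I-B)^{-1}A\bigr)\le1.
\end{equation}
Moreover, in this case no delay $h\ge0$ has a characteristic value in $\CC_+$, and
$S(\lambda A,B)=[0,\infty)$ whenever $|\lambda|<1$.
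\end{enumerate}
\end{thm}

\begin{proof}
Form $\Phi_N$ and $\Lambda_N$ from the set $E=S$, and let $0<r<1$. If $(s,z)\in\Sigma_r$ and
$h\in S$, then $z\ne e^{-sh}$, since otherwise $s$ would be a characteristic value in $\CC_+$. As
$\mu^{(N)}$ has compact support in $S$, the function $\Phi_N$ is pluriharmonic near $\Sigma_r$.

(i) Take $s_0\in\sigma(B)$ with $\re s_0\ge\alpha$, so that $(s_0,0)\in\Sigma$. By
Lemmas~\ref{lem:max} and~\ref{lem:est},
\[
\alpha\Lambda_N\le\Phi_N(s_0,0)\le\tfrac12\alpha\Lambda_N+C(1/2,\alpha/2).
\]
Letting $N\to\infty$ gives $W(S)\le4C(1/2,\alpha/2)/\alpha$.

(ii) Now $\Lambda_N\to\infty$. We claim that
\begin{equation}\label{eq:claim}
(i\omega,z_0)\notin\Sigma\qquad(\omega\in\RR,\ |z_0|<1).
\end{equation}
Suppose that such a point does lie in $\Sigma$, and fix $r$ with $|z_0|<r<1$. Let $R=\|A\|+\|B\|$.
For a polynomial $f$ and a number $k>0$ consider the function
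\[
\Psi_N(s,z)=\re f(z)+k\left[\re\bigl((s-i\omega)^2\bigr)
+2R\left(\frac{2\Phi_N(s,z)}{\Lambda_N}-\re s\right)\right],
\]
which is pluriharmonic near $\Sigma_r$. We have $\Phi_N(i\omega,z_0)\ge-\|\mu^{(N)}\|\log2$. Also
$\|\mu^{(N)}\|\le j+\Lambda_N/j$ for every integer $j\ge1$, so $\|\mu^{(N)}\|=o(\Lambda_N)$. Hence
\[
\Psi_N(i\omega,z_0)\ge\re f(z_0)-o(1)\qquad(N\to\infty).
\]
Next let $(s,z)\in\Sigma$ with $|z|=r$ and $s=x+iy$. Then $|x|\le R$ and $2\min(0,x)-x=-|x|$. By
Lemma~\ref{lem:est} the expression in square brackets is at most
\[
x^2-(y-\omega)^2-2R|x|+o(1)\le-|s-i\omega|^2+o(1),
\]
uniformly in $(s,z)$. So Lemma~\ref{lem:max} gives, in the limit,
\[
\re f(z_0)\le\max\bigl\{\re f(z)-k|s-i\omega|^2:(s,z)\in\Sigma,\ |z|=r\bigr\}.
\]
Let $k\to\infty$ and take a limit point of the maximisers. We find that, for every polynomial $f$,
the compact set $Y=\{z:|z|=r,\ (i\omega,z)\in\Sigma\}$ contains a point $z$ with
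$\re f(z)\ge\re f(z_0)$.

If $Y$ were not the whole circle, then $Y\cup\{z_0\}$ would have connected complement, and Runge's
theorem would give a polynomial close to $0$ on $Y$ and close to $1$ at $z_0$. Thus $Y$ is the whole
circle. Letting $r\to1$, we see that $\{i\omega\}\times\TT\subset\Sigma$. Then $i\omega$ is a
characteristic value for every delay, and $S$ is empty. This contradiction proves \eqref{eq:claim}.

Part (i) and the case $z_0=0$ of \eqref{eq:claim} show that $\sigma(B)\subset\CC_-$. Now
\eqref{eq:claim} says that $I-z(i\omega I-B)^{-1}A$ is invertible for $|z|<1$, which completes the
proof of \eqref{eq:sweep}. By Vesentini's theorem \cite[Sec.~6.4]{R}, the spectral radius of an
analytic operator-valued function is subharmonic. Thus $\rho((sI-B)^{-1}A)$ is subharmonic near
$\overline{\CC_+}$. It is at most $1$ on $i\RR$ and tends to $0$ at infinity, so it is strictly less
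than $1$ in $\CC_+$. The remaining assertions follow, since $|e^{-sh}|\le1$ on $\overline{\CC_+}$.
\end{proof}

\begin{rem}{\rm
(i) The constant $C_\alpha$ does not depend on $X$, $\|A\|$ or $\|B\|$. We shall use this in
Section~\ref{sec:mat}.\\

(ii) The inequality in \eqref{eq:sweep} need not be strict, and the system itself need not be stable
for all delays. For the scalars $B=i-1$ and $A=1$, the equation $s+1-i=e^{-sh}$ has a root in
$\overline{\CC_+}$ exactly when $h\in2\pi\ZZ$.
}\end{rem}

The next section shows that the hypothesis on $S$ in Theorem~\ref{thm:nec}(ii) cannot be weakened.

\section{Stabilisation on a thin set of delays}\label{sec:3}

\subsection{General results}

Our aim is to build $A$ and $B$ so that the relevant part of $\Sigma$ is described by a potential
like $\Phi_N$. Analytic operator functions with prescribed spectra are constructed in \cite{Sl}, but
here the function must have the linear form $sI-B-zA$. We therefore begin with a linearisation. Its
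first step, division by an operator root, is a standard device in the theory of operator pencils
\cite{M}.

For a Hilbert space $H$, let $J$ denote the unilateral shift on $\ell^2(H)$, given by
$J(x_0,x_1,\dots)=(0,x_0,x_1,\dots)$.

\begin{lem}\label{lem:lin}
Let $V$ be an analytic $\LH$-valued function on the bidisc $\{(w,v):|w|<10,\ |v|<3\}$, with
$\|V\|\le2$, and let $A=J/2$. Then there is an operator $B$ on $\ell^2(H)$ with $\|B\|\le7$ such
that, for $s\in\overline{\CC_+}$, $|z|\le1$ and $w=s+1$,
\[
s\in\sigma(B+zA)\iff |w|\le2\ \hbox{ and }\ w\in\sigma\bigl(V(w,z/w)\bigr).
\]
\end{lem}

\begin{proof}
Write $V(w,v)=\sum_{k\ge0}V_k(v)w^k$, so that $\|V_k(v)\|\le2\cdot10^{-k}$ by Cauchy's estimates.
Consider the map $Z\mapsto\sum_kV_kZ^k$ on the closed ball of radius $4$ in the space of bounded
analytic $\LH$-valued functions on $\{|v|<3\}$. Since
\[
\sum_{k\ge0}2\cdot10^{-k}4^k=\frac{10}3\qquad\hbox{and}\qquad
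\sum_{k\ge1}2k\,10^{-k}4^{k-1}=\frac59,
\]
it is a strict contraction of this ball into itself. Let $Z$ be its fixed point. For $|w|\le4$ we
have
\[
wI-V(w,v)=\Bigl[I-\sum_{k\ge1}V_k(v)\sum_{j=0}^{k-1}w^jZ(v)^{k-1-j}\Bigr]\bigl(wI-Z(v)\bigr),
\]
and the first factor is invertible, being within $5/9$ of $I$. As $\|Z\|\le4$ and $\|V\|\le2$, it
follows that
\begin{equation}\label{eq:ZV}
w\in\sigma(Z(v))\iff|w|\le2\ \hbox{ and }\ w\in\sigma(V(w,v)).
\end{equation}

Now expand $Z(v)=\sum_{k\ge0}Z_kv^k$, where $\|Z_k\|\le4\cdot3^{-k}$. Define $\iota:H\to\ell^2(H)$,
$C:\ell^2(H)\to H$ and $B$ by
\[
\iota y=(y,0,0,\dots),\qquad Cx=\sum_{k\ge0}2^kZ_kx_k,\qquad B=\iota C-I.
\]
Then $\|C\|\le12/\sqrt5<6$, so $\|B\|\le7$. For $s,z,w$ as in the statement we have $|w|\ge1$, so
the operator $D=wI-zJ/2$ is invertible, and
\[
D^{-1}\iota y=\bigl(w^{-1}(z/2w)^ky\bigr)_{k\ge0},\qquad CD^{-1}\iota=w^{-1}Z(z/w).
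\]
The operator $sI-B-zA=D(I-D^{-1}\iota C)$ is invertible if and only if $I-CD^{-1}\iota$ is, that is,
if and only if $w\notin\sigma(Z(z/w))$. Now apply \eqref{eq:ZV}.
\end{proof}

For $t\ge0$ put
\[
b_t(s,z)=\frac{e^{-11t}}{31}\,\bigl(z-e^{-st}\bigr).
\]
The normalisation ensures that $|b_t|\le1$ when $|s|\le11$ and $|z|\le30$, and also when
$s\in\overline{\CC_+}$ and $|z|\le1$. We use these functions as weights in an operator of Kakutani's
type. The spectral radius formula \eqref{eq:radius} below is familiar from the theory of Bishop-type
operators \cite{Mac}.

\begin{prop}\label{prop:real}
Let $\nu$ be a measure on $[0,\infty)$ with $\|\nu\|<1$, let $H$ be a separable
infinite-dimensional Hilbert space, and let $A=J/2$. Then there is an operator $B$ on $\ell^2(H)$
with $\|B\|\le7$ such that, for $s\in\overline{\CC_+}$ and $|z|\le1$,
\begin{equation}\label{eq:spec}
s\in\sigma(B+zA)\iff\log\frac{|s+1|}2\le\int\log|b_t(s,z)|\,d\nu(t).
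\end{equation}
\end{prop}

\begin{proof}
Let $m=\|\nu\|$ and $\tau(x)=\inf\{t:\nu[0,t]>x\}$ for $0\le x<m$. This function is non-decreasing,
and it carries Lebesgue measure on $[0,m)$ to $\nu$. For $|w|<10$ and $|v|<3$ define
\[
\beta(x)=\begin{cases}b_{\tau(x)}(w-1,wv),&0\le x<m,\\ 1,&m\le x<1.\end{cases}
\]
Fix an irrational number $\theta$, and let $T=T(w,v)$ act on $L^2(\RR/\ZZ)$ by
$(Tg)(x)=\beta(x)g(x+\theta)$. Then $\|T\|\le1$, and $T$ is weakly analytic, hence analytic, in
$(w,v)$. We claim that
\begin{equation}\label{eq:radius}
\log\rho(T)=\int_0^1\log|\beta(x)|\,dx=\int\log|b_t(w-1,wv)|\,d\nu(t),
\end{equation}
with the value $-\infty$ allowed.

Indeed, $\frac1n\log\|T^n\|$ is the essential supremum of
$\frac1n\sum_{j=0}^{n-1}\log|\beta(x+j\theta)|$, and so it is at least $\int_0^1\log|\beta|$. For the
reverse inequality, take $\epsilon>0$. The function $\log\max(|\beta|,\epsilon)$ is bounded and has
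at most countably many discontinuities, so it is Riemann integrable. By Weyl's equidistribution
theorem its averages over the points $x+j\theta$ converge to its integral, uniformly in $x$. Thus
$\log\rho(T)\le\int_0^1\log\max(|\beta|,\epsilon)$, and letting $\epsilon\to0$ gives
\eqref{eq:radius}.

Identify $H$ with $\ell^2(L^2(\RR/\ZZ))$ and define $V=V(w,v)$ by $(Vg)_k=2Tg_{k+1}$. Then
$\|V\|\le2$ and $\rho(V)\le2\rho(T)$. For $|\lambda|<1$, the operator $V$ acts as $2\lambda T$ on the
subspace of sequences of the form $(\lambda^kg_0)_{k\ge0}$. Since $T$ has an approximate eigenvalue
of modulus $\rho(T)$, it follows that $\sigma(V)$ is the closed disc with centre $0$ and radius
$2\rho(T)$. Lemma~\ref{lem:lin} now gives \eqref{eq:spec}. The condition $|w|\le2$ is implied by the
inequality in \eqref{eq:spec}, because the integral there is at most $0$.
\end{proof}

It remains to choose $\nu$, and this is where thinness is used.

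\begin{lem}\label{lem:nu}
Let $E$ be a thin set. Then there are a number $\eta>0$ and a measure $\nu$ on $[0,\infty)$ such
that
\begin{equation}\label{eq:nu}
\int(1+t)\,d\nu(t)\le\frac1{50},\qquad
\int\log^+\frac1{|h-t|}\,d\nu(t)\ge1\quad(h\in\eta E).
\end{equation}
The number $\eta$ depends only on an upper bound for $W(E)$. If $E$ is countable, then any $\eta>0$
may be used.
\end{lem}

\begin{proof}
Suppose that $W(E)\le M$. The measures of Lemma~\ref{lem:meas}(ii) satisfy
$\sum_nn\|\nu_n\|\le M+2$. Take $N=\lceil300(M+2)\rceil$ and $\eta=e^{-100}/N$. Let $\nu'$ be the
image of $\sum_{n\ge N}\nu_n$ under $t\mapsto\eta t$. Then
\[
\|\nu'\|\le\frac{M+2}N\le\frac1{300},\qquad\int t\,d\nu'(t)\le2\eta(M+2)\le\frac2{300}.
\]
So $\nu=\nu'+\delta_0/100$ satisfies the first inequality. The second is supplied by the point mass
when $h\le\eta N=e^{-100}$, and by the image of $\nu_n$ when $h/\eta\in E\cap[n,n+1]$ with $n\ge N$.

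If $E$ is countable, place a sufficiently small positive mass at each point of $\eta E$. The second
integral in \eqref{eq:nu} is then infinite.
\end{proof}

We come to the second main result.

\begin{thm}\label{thm:suff}
Let $E$ be a thin set and let $H$ be a separable infinite-dimensional Hilbert space. Then there are
$\alpha>0$ and an operator $B$ on $\ell^2(H)$, with $\|B\|\le14\alpha$, such that for $A=\alpha J$
the following hold:
\begin{enumerate}[(i)]
\item $E\subseteq S(A,B)$;
\item $\alpha\in\sigma(B)$;
\item $\alpha$ is a characteristic value for some delay $h\ge0$.
\end{enumerate}
The number $\alpha$ depends only on an upper bound for $W(E)$, and it may be chosen arbitrarily if
$E$ is countable.
\end{thm}

\begin{proof}
Take $\eta$ and $\nu$ from Lemma~\ref{lem:nu}, and $A$ and $B$ from Proposition~\ref{prop:real}. We
prove (i)--(iii) for this pair, with $\eta E$ in place of $E$ and $1/2$ in place of $\alpha$. The
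pair $(\eta A,\eta B)$ is then as required, with $\alpha=\eta/2$.

(i) If $s\in\overline{\CC_+}$ and $|s+1|\le2$, then $|s|\le2$, so
$|e^{-sh}-e^{-st}|\le2\min(1,|h-t|)$ for $h,t\ge0$. For such $s$ we therefore have
\begin{equation}\label{eq:upper}
\log|b_t(s,e^{-sh})|\le-\log^+\frac1{|h-t|}.
\end{equation}
Suppose that $h\in\eta E$ has a characteristic value $s\in\overline{\CC_+}$. Then $1\le|s+1|\le2$,
and \eqref{eq:spec}, \eqref{eq:nu} and \eqref{eq:upper} give $-\log2\le-1$, which is false.

(ii) We have
\begin{equation}\label{eq:lower}
\log|b_t(1/2,0)|=-\log31-\tfrac{23}2t\ge-12(1+t).
\end{equation}
The integral of this with respect to $\nu$ is at least $-0.24$, which exceeds
$\log(3/4)=-0.287\ldots$\,. Hence $1/2\in\sigma(B)$ by \eqref{eq:spec}.

(iii) For $0\le h\le1$ and $t\ge0$ we have $|e^{-h/2}-e^{-t/2}|\ge\frac14|h-\min(t,1)|$. Thus
\[
\int_0^1\log|b_t(1/2,e^{-h/2})|\,dh\ge-\log31-11t-1-\log8\ge-12(1+t).
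\]
By Tonelli's theorem there is an $h\in[0,1]$ with
$\int\log|b_t(1/2,e^{-h/2})|\,d\nu(t)>\log(3/4)$. By \eqref{eq:spec}, $1/2$ is a characteristic
value for this delay.
\end{proof}

Together, Theorems~\ref{thm:nec} and~\ref{thm:suff} identify the sets of delays from which
conclusions about all delays can be drawn.

\begin{cor}\label{cor:main}
For a Borel set $E\subseteq[0,\infty)$ the following statements are equivalent, whether $(A,B)$
ranges over pairs of bounded operators on arbitrary Banach spaces or only on separable Hilbert
spaces:
\begin{enumerate}[(i)]
\item $W(E)=\infty$.
\item Every pair with $E\subseteq S(A,B)$ satisfies \eqref{eq:sweep}.
\item Every pair with $E\subseteq S(A,B)$ satisfies $\sigma(B)\cap\CC_+=\emptyset$.
\item No pair with $E\subseteq S(A,B)$ has a characteristic value in $\CC_+$ for any delay $h\ge0$.
\end{enumerate}
\end{cor}

\begin{proof}
Since $W$ is monotone, (i) implies the other statements by Theorem~\ref{thm:nec}. If (i) fails, then
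the pair in Theorem~\ref{thm:suff} violates all three of them.
\end{proof}

\subsection{Normal operators and matrices}\label{sec:mat}

Theorem~\ref{thm:suff} gives stability on a set containing $E$. When $E$ is open, the unwanted
delays can be removed by adding a direct summand in which both operators are normal.

\begin{thm}\label{thm:exact}
A set $O\subseteq[0,\infty)$ equals $S(A,B)$ for some pair of bounded operators with
$\sigma(B)\cap\CC_+\ne\emptyset$ if and only if $O$ is relatively open and thin. The operators may
then be taken to act on a separable Hilbert space.
\end{thm}

\begin{proof}
Necessity follows from Proposition~\ref{prop:basic} and Theorem~\ref{thm:nec}(i). For sufficiency,
note that the stability set of a direct sum of two systems is the intersection of their stability
sets. By Theorem~\ref{thm:suff} it is therefore enough to find diagonal operators $A',B'$ with
$S(A',B')=O$.

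The set $O'=O\cup(-O)$ is open in $\RR$ and has finite measure. Fix $L>2|O'|$. We first show that
for each $h\notin O'$ there is a $p\in[L,2L]$ such that $h+p\ZZ$ misses $O'$. Indeed, the set of
$p\in[L,2L]$ for which this fails has measure at most
\[
\sum_{k\ne0}\frac{\bigl|O'\cap(h+k[L,2L])\bigr|}{|k|}
=\int_{O'}\ \sum_{k:\,(t-h)/k\in[L,2L]}\frac1{|k|}\;dt\le2|O'|<L,
\]
because $\sum_{y\le k\le2y}1/k\le2$ for every $y>0$.

Consequently the set
\[
K=\bigl\{(\omega,\lambda)\in[\pi/L,2\pi/L]\times\TT:\ \lambda\ne e^{i\omega t}\hbox{ for all }t\in O'\bigr\}
\]
is non-empty, and it is compact since $O'$ is open. Let $(\omega_j,\lambda_j)$ be a dense sequence
in $K$, and put $B'={\rm diag}(i\omega_j-1)$ and $A'={\rm diag}(\lambda_j)$ on $\ell^2$. A point
$s\in\overline{\CC_+}$ is a characteristic value for the delay $h$ exactly when
\[
s+1-i\omega=\lambda e^{-sh}\quad\hbox{for some }(\omega,\lambda)\in K.
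\]
Comparing moduli, we see that this means $s=i\omega$ and $\lambda=e^{i\omega h}$. So
$h\notin S(A',B')$ if and only if $h+p\ZZ$ misses $O'$ for some $p=2\pi/\omega\in[L,2L]$. For
$h\ge0$ this happens if and only if $h\notin O$.
\end{proof}

By Proposition~\ref{prop:classical}, no single matrix system can behave as in
Theorem~\ref{thm:suff} when $E$ is unbounded. Nevertheless, thinness is still the exact condition
for matrices if their size is allowed to grow.

\begin{thm}\label{thm:mat}
For a Borel set $E\subseteq[0,\infty)$ the following statements are equivalent:
\begin{enumerate}[(i)]
\item $E$ is thin.
\item There is an $\alpha>0$ such that, for every compact set $K\subseteq E$, there are square
matrices $A$ and $B$, of a size depending on $K$, with $K\subseteq S(A,B)$ and $\alpha\in\sigma(B)$.
\end{enumerate}
In this case one may use the number $\alpha$ of Theorem~\ref{thm:suff}, and take the matrices to be
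real, with Euclidean operator norms $\|A\|\le\alpha$ and $\|B\|\le14\alpha$.
\end{thm}

\begin{proof}
$(ii)\implies(i)$: Theorem~\ref{thm:nec}(i) gives $W(K)\le C_\alpha$ for every compact
$K\subseteq E$. By the inner regularity of capacity, $W(E)\le C_\alpha$.

$(i)\implies(ii)$: Take $\eta$ and $\nu$ from Lemma~\ref{lem:nu}. After rescaling as before, it is
enough to treat a compact set $K\subseteq\eta E$ with $\alpha=1/2$.

We first discretise $\nu$. As $L\to\infty$, the continuous functions
\[
h\mapsto\int_{[0,L]}\min\Bigl(L,\log^+\frac1{|h-t|}\Bigr)\,d\nu(t)
\]
increase to a limit that is at least $1$ on $K$. By compactness, one of them exceeds $0.9$ throughout
$K$. Fix this $L$. The restriction of $\nu$ to $[0,L]$ is a weak-$*$ limit of measures of the form
$\frac1N\sum_{j=1}^p\delta_{t_j}$, and the truncated kernel is continuous on $K\times[0,L]$. So we
can choose $N$ and $t_1,\dots,t_p$ with
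\begin{equation}\label{eq:disc}
\frac1N\sum_{j=1}^p(1+t_j)\le\frac1{45},\qquad
\frac1N\sum_{j=1}^p\log^+\frac1{|h-t_j|}\ge0.8\quad(h\in K).
\end{equation}
In particular $p<N$. The numbers $-b_{t_j}(1/2,0)$ are positive, and by \eqref{eq:lower} their
product is at least $e^{-12N/45}>(3/4)^N$. Choose $c\in(0,1)$ so that $c$ times this product equals
$(3/4)^N$.

On $H=\CC^N$, let $V(w,v)$ be twice the cyclic weighted shift with weights
$-b_{t_1},\dots,-b_{t_p},c,1,\dots,1$, each $b_{t_j}$ being evaluated at $(w-1,wv)$. Then $V$
satisfies the hypotheses of Lemma~\ref{lem:lin}, and
\[
\det\bigl(wI-V(w,v)\bigr)=w^N-2^Nc\prod_{j=1}^p\bigl(-b_{t_j}(w-1,wv)\bigr).
\]
This vanishes at $(w,v)=(3/2,0)$. It does not vanish when $w=s+1$ and $v=e^{-sh}/w$, with $h\in K$,
$s\in\overline{\CC_+}$ and $|w|\le2$. For then $|w|\ge1$, while the last term has modulus at most
$(2e^{-0.8})^N<1$ by \eqref{eq:upper} and \eqref{eq:disc}.

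Let $Z$ be the function constructed in the proof of Lemma~\ref{lem:lin}. Its Taylor coefficients are
real matrices, as one sees by starting the fixed-point iteration at $0$. By \eqref{eq:ZV} we have
$3/2\in\sigma(Z(0))$, and
\[
(s+1)I-Z\bigl(e^{-sh}/(s+1)\bigr)\ \hbox{ is invertible for } s\in\overline{\CC_+},\ h\in K.
\]
The inverses are uniformly bounded, because $K$ is compact and $\|Z\|\le4$. Both properties
therefore persist when $Z$ is replaced by its Taylor polynomial of a sufficiently high degree $d$.
Now repeat the second half of the proof of Lemma~\ref{lem:lin} with this polynomial, using $H^{d+1}$
in place of $\ell^2(H)$ and the truncated shift in place of $J$. This yields real matrices with
$\|A\|\le1/2$, $\|B\|\le7$, $1/2\in\sigma(B)$ and $K\subseteq S(A,B)$.
\end{proof}

\subsection{Examples}

We finish with three illustrations of these results.

\begin{ex}{\rm
Let $E$ be the set of non-negative rationals. Theorem~\ref{thm:suff}, with $\alpha=1$, gives an
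operator $B$ with $\|B\|\le14$ and $1\in\sigma(B)$, so that $\|e^{tB}\|\ge e^t$ for $t\ge0$, for which
\[
\dot x(t)=Bx(t)+Jx(t-h)+u(t)
\]
is $H^\infty$ stable for every rational $h\ge0$. Here the delayed operator $J$ is a unilateral shift
of infinite multiplicity, one of the subnormal operators considered in \cite{AP}. By
\cite[Thm.~2.2]{AP}, each of these transfer functions is also a bounded multiplier of all the
vector-valued Zen spaces studied there.

The stability set is open and dense in $[0,\infty)$, and by Theorem~\ref{thm:nec}(i) it has finite
measure. Its boundary therefore has infinite measure. Moreover, there is a delay with the
characteristic value $1$, although arbitrarily close delays have no characteristic values in
$\overline{\CC_+}$ at all. Thus the continuous motion of characteristic values, on which the
Walton--Marshall method rests, is lost.
}\end{ex}

\begin{ex}{\rm
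Let $h_1<h_2<\dots$ be positive integers, let $0<\ell_k<1$, and put $E=\bigcup_k[h_k,h_k+\ell_k]$.
Adding finitely many points to a set does not change its capacity, so
\[
W(E)=\sum_k\frac{h_k}{\log(4/\ell_k)}.
\]
In particular, for $p>0$ the set
\[
E=\bigcup_{n\ge1}\bigl[n,\ n+\exp(-n^p)\bigr]
\]
is thin if and only if $p>2$. For $p>2$, some system with $\sigma(B)\cap\CC_+\ne\emptyset$ is stable
throughout $E$. For $p\le2$, any system that is stable throughout $E$ satisfies \eqref{eq:sweep}, and
has no characteristic value in $\CC_+$ for any delay. The latter conclusion also holds if
$\ell_k=e^{-ch_k}$ with a fixed $c>0$, however sparse the infinite sequence $(h_k)$ may be.
}\end{ex}

\begin{ex}{\rm
Let $h_1,\dots,h_m$ be any delays. By Theorem~\ref{thm:mat} there are real matrices with
$\|A\|\le1$, $\|B\|\le14$ and $1\in\sigma(B)$ for which \eqref{eq:sys} is stable at each $h_j$. Hence
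the bound on $S(A,B)$ in Proposition~\ref{prop:classical} cannot be expressed in terms of $\|A\|$,
$\|B\|$ and the unstable eigenvalue alone. By contrast, $W(S(A,B))$ is bounded by the single constant
$C_1$ of Theorem~\ref{thm:nec} for all of these matrices.
}\end{ex}

\end{document}
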